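\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\spaceY}{\mathbb{Y}}
\newcommand{\LGbar}{\mathcal{L}_{\overline{G}}}

\title{Small noise rates for Tikhonov and RKHS regularizations\\ by geometric series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lang and Lu determined how the optimal hyper-parameter and the mean squared error of fractional Sobolev space regularization decay in the small noise limit. We give a short proof of their theorem that uses no derivative and no integral. Grouping the eigenvalues into blocks turns exponential and polynomial spectra into the same geometric sequence. The bias and the variance then become two instances of one sum, whose order is set by two of its terms. This gives matching upper and lower bounds for the minimal error and for every minimizer, in both smoothing regimes at once. The argument also gives the exact logarithmic factor at the threshold between the regimes, which the original theorem excludes.
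\end{abstract}

\noindent\textbf{Keywords}: ill-posed inverse problem, Tikhonov regularization, small noise, Cauchy condensation

\section{Introduction}
Consider recovering a function $\phi_*$ from data $y=L\phi_*+\sigma\dot W$, where $L$ is a compact linear operator and $\dot W$ is white noise. Lang and Lu \cite{LL23} study the estimators
\[
\widehat\phi^{\,s}_\lambda=\operatorname*{arg\,min}_{\phi}\ \|L\phi-y\|^2+\lambda\|(L^*L)^{-s/2}\phi\|^2,\qquad s\ge0,
\]
which include $L^2$ Tikhonov regularization ($s=0$) and adaptive RKHS regularization ($s=1$). Their main result \cite[Theorem 3.3]{LL23} gives the rates, as $\sigma\to0$, of the smallest mean squared error and of the hyper-parameter $\lambda_*$ that attains it. It covers exponentially and polynomially decaying spectra, and it separates an over-smoothing regime from an under-smoothing one.

The original proof rests on four lemmas. It differentiates the error, which produces two series in addition to the bias and the variance. It removes the perturbations of the spectrum by an intermediate value argument, replaces the series by integrals, and evaluates these through Gamma functions. Finally, it solves the critical point equation asymptotically in each regime.

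We replace all of these steps by one fact: a geometric sum is comparable to its largest term. The paper makes three contributions.
\begin{itemize}[leftmargin=6mm]
\item We give a \emph{short proof of the full theorem}. It consists of Lemma \ref{lem:curve} and one further paragraph, and it relies on no outside result. A single estimate serves for bias and variance, for both decay laws, and for both regimes.
\item We obtain the \emph{exact rates at the threshold} between the regimes, the case left out in \cite[Remark 3.6]{LL23}; see Proposition \ref{prop:threshold}.
\item We show that \emph{two-sided bounds are the right form of the theorem}: under its hypotheses, the rescaled error and hyper-parameter need not converge (Section \ref{sec:examples}). Appendix \ref{sec:constants} finds their limits for polynomial spectra with convergent perturbations.
\end{itemize}
The proof of the theorem does not use the last two items.

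\paragraph{Notations.} We write $X\asymp Y$ when $X/Y$ lies between two positive constants that depend only on $s$ and on the parameters $r,\theta,a,b$ of Assumption \ref{ass}. In particular, these constants do not depend on $\sigma$, on the hyper-parameter, or on a summation index.

\paragraph{Related works.}
\emph{Rates of this type} have a long history. Natterer \cite{Nat84} showed that over-smoothing preserves optimal rates in Hilbert scales, and \cite{LL23} traces its critical point scheme to Wahba \cite{Wah77}. For white noise and polynomial spectra, Knapik, van der Vaart and van Zanten \cite[Theorem 4.1]{KVZ11} find the corresponding two regimes for posterior contraction under rescaled Gaussian priors. The closest recent result is that of Wang, Lu and Yu \cite[Theorem 3.4]{WLY26}. It gives upper bounds for the present estimators under polynomial decay, and the authors report an extra factor $|\log\sigma|$ at the threshold. For kernel ridge regression, Li, Zhang and Lin \cite{LZL23} determine the exact order of the error as a function of the hyper-parameter, and \cite{CLKB24} treats polynomial and exponential decay by parallel computations.

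The \emph{ingredients of our proof} are also known. The grouping is Cauchy's condensation \cite[Theorem 3.27]{Rud76}. Splitting a spectral sum at the regularization level is standard, and reading off the optimal hyper-parameter from a two-sided bound on the error curve is done in \cite{LZL23}. Velikanov, Panov and Yarotsky \cite{VPY24} explain saturation for power-law spectra by the concentration of the error at the top of the spectrum and at the regularization level.

What we add is the use of condensation to reduce every case of the theorem to the one-line estimate \eqref{eq:key}. Compared with splitting the original series directly, this avoids estimating power sums and repeating the computation for the second decay law. Apart from \cite{LL23}, we know of no earlier treatment of the whole statement.

\section{Fractional Sobolev space regularization}\label{sec:setting}
Let $L:L^2_\rho\to\spaceY$ be a bounded linear operator between Hilbert spaces, and suppose that the normal operator $\LGbar=L^*L$ is of trace class. Let $\{\lambda_i\}_{i\ge1}$ be its positive eigenvalues, with orthonormal eigenfunctions $\{\psi_i\}$. The true function is $\phi_*=\sum_ic_i\psi_i\in L^2_\rho$, and $\dot W$ is white noise on $\spaceY$. A fixed number of independent data pairs, as in \cite{LL23}, fits this model after stacking the operators and rescaling $\sigma$ by a constant.

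The data enter through
\[
z_i=\langle y,L\psi_i\rangle_{\spaceY}=\lambda_ic_i+\sigma\lambda_i^{1/2}\xi_i,
\]
where the $\xi_i$ are independent standard Gaussian variables. For $s\ge0$, the space $H^s_G$ consists of the functions $\phi=\sum_iu_i\psi_i$ with $\|\phi\|_{H^s_G}^2=\sum_i\lambda_i^{-s}u_i^2<\infty$. The estimator $\widehat\phi^{\,s}_\lambda$ minimizes over $H_G^s$ the penalized loss, which after dropping the formal constant $\|y\|^2$ reads
\begin{equation}\label{eq:loss}
\sum_i\big[(\lambda_i+\lambda\lambda_i^{-s})u_i^2-2z_iu_i\big].
\end{equation}
The theorem concerns the following error function from \cite[Proposition 2.6]{LL23}. We include its derivation for completeness.

\begin{proposition}[Mean squared error]\label{prop:mse}
For $\lambda>0$,
\begin{equation}\label{eq:mse}
e(\lambda;s):=\E\|\widehat\phi^{\,s}_\lambda-\phi_*\|_{L^2_\rho}^2
=\sum_{i\ge1}\frac{\sigma^2\lambda_i^{2s+1}+\lambda^2c_i^2}{(\lambda_i^{s+1}+\lambda)^2},
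\end{equation}
and this function is continuous in $\lambda$.
\end{proposition}
\begin{proof}
Completing the squares in \eqref{eq:loss} gives $u_i=\lambda_i^sz_i/(\lambda_i^{s+1}+\lambda)$. These coefficients define an element of $H^s_G$ because $\sum_iz_i^2<\infty$ almost surely. Hence $u_i-c_i=(\sigma\lambda_i^{s+1/2}\xi_i-\lambda c_i)/(\lambda_i^{s+1}+\lambda)$, and \eqref{eq:mse} follows. The $i$-th term is at most $\sigma^2\lambda^{-2}\lambda_i^{2s+1}+c_i^2$, so the series converges locally uniformly.
\end{proof}

\section{Small noise analysis by geometric series}\label{sec:main}
\subsection{Away from the threshold: convergence rates}
The hypotheses come from \cite[Assumption 3.2]{LL23}. The condition $\phi_*\in H^r_G$, also listed there, is not needed.

\begin{assumption}[Spectrum and true function]\label{ass}
There are constants $0<a\le b<\infty$ and numbers $p_i^{-1},\widetilde p_i^{\,-1}\in[a,b]$ such that, for all $i\ge1$:
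\begin{itemize}[leftmargin=6mm]
\item $\lambda_i=p_i^{-1}f(i)$, where either $f(x)=e^{-\theta(x-1)}$ with $\theta>0$, or $f(x)=x^{-\theta}$ with $\theta>1$;
\item $|c_i|=\widetilde p_i\lambda_i^r$, where $r>0$ in the exponential case and $r>\frac1{2\theta}$ in the polynomial case.
\end{itemize}
\end{assumption}

Set $\beta=1$ in the exponential case and $\beta=1+\theta^{-1}$ in the polynomial case.

\begin{theorem}[Convergence rates; Lang and Lu]\label{thm:main}
Let Assumption \ref{ass} hold, and let $s\ge0$ with $s\ne r-\frac{\beta+1}2$. For all sufficiently small $\sigma>0$, the function $e(\cdot\,;s)$ attains its minimum on $(0,\infty)$, and every minimizer $\lambda_*$ satisfies
\begin{equation}\label{eq:rates}
\lambda_*\asymp
\begin{cases}
\sigma^{\frac{2s+2}{2r+1}},& s>r-\frac{\beta+1}2,\\[2pt]
\sigma^{\frac{2s+2}{2s+2+\beta}},& s<r-\frac{\beta+1}2;
\end{cases}
\qquad
e(\lambda_*;s)\asymp
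\begin{cases}
\sigma^{2-\frac{2\beta}{2r+1}},& s>r-\frac{\beta+1}2,\\[2pt]
\sigma^{2-\frac{2\beta}{2s+2+\beta}},& s<r-\frac{\beta+1}2.
\end{cases}
\end{equation}
\end{theorem}

To treat the cases together, put
\[
m=2s+2,\qquad q=2r+1-\beta,\qquad \gamma=\beta+\min\{q,m\},\qquad E(t)=e(t^{s+1};s).
\]
The hypotheses give $m>\beta$ and $q>0$, so $\gamma>\beta$. The two regimes are $q<m$ and $q>m$, and \eqref{eq:rates} says that $\lambda_*\asymp\sigma^{m/\gamma}$ and $e(\lambda_*;s)\asymp\sigma^{2-2\beta/\gamma}$. The proof has two steps:
\begin{itemize}[leftmargin=.65in]
\item[Step 1:] Find the order of $E(t)$ by summing over blocks of eigenvalues.
\item[Step 2:] Compare $E(t)$ with its value at the point where bias and variance balance.
\end{itemize}

\begin{lemma}[Order of the error curve]\label{lem:curve}
Under the hypotheses of Theorem \ref{thm:main},
\[
E(t)\asymp t^{-\beta}(\sigma^2+t^\gamma)\qquad\text{for all }\sigma>0\text{ and }0<t\le1.
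\]
\end{lemma}
\begin{proof}
Partition the positive integers into blocks $I_k$ with levels $x_k$, $k\ge0$:
\[
\begin{array}{lll}
I_k=\{k+1\},& x_k=e^{-\theta k}&\text{(exponential decay)},\\[2pt]
I_k=\{2^k,\dots,2^{k+1}-1\},& x_k=2^{-\theta k}&\text{(polynomial decay)}.
\end{array}
\]
In both cases $I_k$ has exactly $x_k^{1-\beta}$ elements, and $\lambda_i\asymp x_k$ for $i\in I_k$. For these $i$ we thus have $c_i^2\asymp x_k^{2r}$ and $(\lambda_i^{s+1}+t^{s+1})^2\asymp\max\{x_k,t\}^m$. Summing \eqref{eq:mse} block by block gives
\begin{equation}\label{eq:blocks}
E(t)\asymp\sigma^2S_{m-\beta}(t)+t^mS_q(t),\qquad\text{where }\ S_\alpha(t)=\sum_{k\ge0}\frac{x_k^\alpha}{\max\{x_k,t\}^m}.
\end{equation}
Let $N$ be the last index with $x_N\ge t$, so that $x_N\asymp x_{N+1}\asymp t$. A convergent geometric sum with a fixed positive ratio other than $1$ is comparable to its largest term, uniformly in its length. Since $x_0=1$, for each fixed $\alpha>0$ with $\alpha\ne m$ we get
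\begin{equation}\label{eq:key}
S_\alpha(t)=\sum_{k=0}^Nx_k^{\alpha-m}+t^{-m}\sum_{k>N}x_k^\alpha\asymp1+t^{\alpha-m}.
\end{equation}
Taking $\alpha=m-\beta$ and $\alpha=q$ yields $E(t)\asymp\sigma^2(1+t^{-\beta})+t^m+t^q\asymp t^{-\beta}(\sigma^2+t^\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\sigma\le1$ and $\tau=\sigma^{2/\gamma}$. By Lemma \ref{lem:curve},
\begin{equation}\label{eq:ratio}
E(\tau)\asymp\sigma^{2-2\beta/\gamma},\qquad
\frac{E(t)}{E(\tau)}\asymp\Big(\frac t\tau\Big)^{-\beta}+\Big(\frac t\tau\Big)^{\gamma-\beta}\quad(0<t\le1).
\end{equation}
For $t\ge1$, the first term of \eqref{eq:mse} gives $E(t)\ge c_1^2/(\lambda_1^{s+1}+1)^2$, which exceeds $E(\tau)$ once $\sigma$ is small. Hence $E(t)\le E(\tau)$ forces $t<1$, and then \eqref{eq:ratio} forces $t\in[\tau/C,C\tau]$ with $C$ independent of $\sigma$. So the continuous function $E$ attains its minimum, and every minimizer satisfies $t_*\asymp\tau$. Therefore $\lambda_*=t_*^{s+1}\asymp\sigma^{m/\gamma}$, and \eqref{eq:ratio} gives $e(\lambda_*;s)=E(t_*)\asymp\sigma^{2-2\beta/\gamma}$.
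\end{proof}

\begin{remark}
The squared bias has order $t^m+t^q$. The first term comes from the top block $I_0$, and the second from the block $I_N$ at the regularization level. Over-smoothing is the case in which $I_N$ dominates, and under-smoothing is the case in which $I_0$ does.
\end{remark}

\subsection{At the threshold: the logarithmic factor}
When $q=m$, the blocks $I_0,\dots,I_N$ contribute comparable amounts to the bias, and it suffices to count them.

\begin{proposition}[Rates at the threshold]\label{prop:threshold}
Let Assumption \ref{ass} hold and let $s=r-\frac{\beta+1}2\ge0$. For all sufficiently small $\sigma>0$, a minimizer exists, and every minimizer satisfies
\[
\lambda_*\asymp\Big(\frac{\sigma^2}{|\log\sigma|}\Big)^{\frac{s+1}{2r+1}},\qquad
e(\lambda_*;s)\asymp\sigma^{2-\frac{2\beta}{2r+1}}\,|\log\sigma|^{\frac\beta{2r+1}}.
\]
\end{proposition}
\begin{proof}
Here $\gamma=m+\beta=2r+1$, and \eqref{eq:blocks} still holds. The identity in \eqref{eq:key} gives $S_m(t)\asymp N+1\asymp\ell(t):=1+\log(1/t)$. Thus $E(t)\asymp\sigma^2t^{-\beta}+t^m\ell(t)$ on $(0,1]$. The two terms are comparable at $\tau=(\sigma^2/|\log\sigma|)^{1/\gamma}$, so
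\[
E(\tau)\asymp\sigma^2\tau^{-\beta}\to0,\qquad
\frac{E(t)}{E(\tau)}\asymp\Big(\frac t\tau\Big)^{-\beta}+\frac{t^m\ell(t)}{\tau^m\ell(\tau)}\quad(0<t\le1).
\]
Since $t\ell(t)$ increases on $(0,1]$, the last term is at least $(t/\tau)^{m-1}$ for $\tau\le t\le1$. As in the proof of Theorem \ref{thm:main}, the inequality $E(t)\le E(\tau)$ therefore forces $t<1$ and $t\asymp\tau$. Hence a minimizer exists, and every minimizer has $t_*\asymp\tau$ and $E(t_*)\asymp\sigma^2\tau^{-\beta}$.
\end{proof}

\section{Examples}\label{sec:examples}
In \cite{LL23} the rates are written with the symbol $\simeq$, and leading constants appear in the proof. The following examples show that the symbol has to be read as $\asymp$: the version of the theorem with asymptotic equivalence up to a constant factor is false. Both examples use the unperturbed data $\lambda_i=100^{1-i}$ and $c_i=\lambda_i^r$, for which $\beta=1$ and $\phi_*\in H^r_G$. They also use the identity
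\begin{equation}\label{eq:derivative}
\partial_\lambda e(\lambda;s)=2\sum_i\frac{\lambda_i^{s+1}(\lambda c_i^2-\sigma^2\lambda_i^s)}{(\lambda_i^{s+1}+\lambda)^3},
\end{equation}
which holds because the series on the right converges locally uniformly.

\begin{example}[The rescaled error need not converge]
Take $s=1$ and $r=\frac12$, an over-smoothing case with $e(\lambda_*;1)\asymp\sigma$. Every term of \eqref{eq:derivative} has the sign of $\lambda-\sigma^2$. So $\lambda_*=\sigma^2$ and
\[
\frac{e(\lambda_*;1)}\sigma=\sum_i\frac{v_i}{1+v_i^2},\qquad v_i=\frac{\lambda_i}\sigma.
\]
If $\sigma=10^{-2j}$ for an integer $j\ge0$, one $v_i$ equals $1$ and the sum is at least $\frac12$. If $\sigma=10^{-2j-1}$, the $v_i$ are distinct odd powers of $10$. Since $v/(1+v^2)\le\min\{v,v^{-1}\}$, the sum is then at most $\frac{20}{99}$.
\end{example}

\begin{example}[The rescaled hyper-parameter need not converge]
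Take $s=0$ and $r=2$, an under-smoothing case with $\lambda_*\asymp\sigma^{2/3}$. By \eqref{eq:derivative},
\[
\frac{\lambda_*^3}{\sigma^2}\sum_i\frac{\lambda_i^5}{(\lambda_i+\lambda_*)^3}=P(\lambda_*),\qquad
P(\lambda):=\sum_i\frac{\lambda^2\lambda_i}{(\lambda_i+\lambda)^3}.
\]
The sum on the left tends to $\sum_i\lambda_i^2$. If $\lambda_*/\sigma^{2/3}$ had a limit $c$, necessarily positive, then $P(\lambda_*)$ would converge. Since $w^{-1}\le P(w\lambda)/P(\lambda)\le w^2$ for $w\ge1$, so would $P(c\sigma^{2/3})$, and $P$ would have a limit at $0$. But the terms of $P$ are $v/(1+v)^3\le\min\{v,v^{-2}\}$ with $v=\lambda_i/\lambda$, so for all integers $j\ge0$,
\[
P(10^{-2j})\ge\frac18,\qquad P(10^{-2j-1})\le\frac{10}{99}+\frac{100}{9999}<\frac18.
\]
\end{example}

The same oscillation shows that the series expansions in \cite[Lemma 3.5]{LL23}, which have fixed leading constants, must in general be weakened to two-sided bounds. The exponents in the theorem are unaffected.

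\section{Limitations}
Like the original theorem, the result concerns the oracle hyper-parameter, which depends on the true function. It gives no rule for choosing $\lambda$ from data. The proof also needs a penalty that is diagonal in the eigenbasis of $\LGbar$, and two-sided bounds on the eigenvalues and coefficients.

Grouping into blocks loses constant factors. Under extra hypotheses leading constants do exist, and finding them takes an additional argument such as the one in Appendix \ref{sec:constants}.

\section{Conclusion}
The small noise rates of Lang and Lu follow from one estimate for geometric sums and one comparison of values of the error. The decay law enters only through the sizes and levels of the blocks. The two regimes correspond to the two blocks that can dominate the bias, and the logarithm at the threshold counts the blocks between them.

\appendix
\section{Leading constants under polynomial decay}\label{sec:constants}
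\begin{proposition}[Limits of the rescaled quantities]
In Theorem \ref{thm:main}, suppose that $f(x)=x^{-\theta}$, $p_i^{-1}\to A$ and $\widetilde p_i^{\,2}\to D$. Define
\[
h_\alpha(u)=\frac{u^\alpha}{(1+u^{s+1})^2},\qquad
J_\alpha=\int_0^\infty h_\alpha(Ax^{-\theta})\,dx,\qquad
B=\begin{cases}DJ_{2r},&q<m,\\ \sum_ic_i^2\lambda_i^{-m},&q>m.\end{cases}
\]
Let $w_*$ be the unique minimizer of $\Phi(w)=J_{2s+1}w^{-\beta}+Bw^{\gamma-\beta}$ on $(0,\infty)$. Then, as $\sigma\to0$,
\[
\lambda_*/\sigma^{m/\gamma}\to w_*^{s+1},\qquad e(\lambda_*;s)/\sigma^{2-2\beta/\gamma}\to\Phi(w_*).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:mse},
\begin{equation}\label{eq:scaled}
E(t)=\sigma^2t^{-1}\sum_ih_{2s+1}(\lambda_i/t)+t^{2r}\sum_i\widetilde p_i^{\,2}h_{2r}(\lambda_i/t).
\end{equation}
With $i(x)=\lceil xt^{-1/\theta}\rceil$, we have $t^{1/\theta}\sum_ih_\alpha(\lambda_i/t)=\int_0^\infty h_\alpha(\lambda_{i(x)}/t)\,dx$. The argument $\lambda_{i(x)}/t$ is at most $bx^{-\theta}$ and tends to $Ax^{-\theta}$ as $t\to0$. The function $h_\alpha$ has the nondecreasing majorant $\min\{u^\alpha,u^{\max\{\alpha-m,0\}}\}$. Evaluated at $u=bx^{-\theta}$, this majorant is integrable in $x$ when $0<\alpha-\theta^{-1}<m$. That condition holds for $\alpha=2s+1$, and for $\alpha=2r$ if $q<m$.

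By dominated convergence, the first term of \eqref{eq:scaled} is $(J_{2s+1}+o(1))\sigma^2t^{-\beta}$ as $t\to0$. If $q<m$, the same argument with the bounded factor $\widetilde p_{i(x)}^{\,2}\to D$ shows that the second term is $(B+o(1))t^q$. If $q>m$, then $\theta(2r-m)>1$, so $B<\infty$, and the second term is $(B+o(1))t^m$ by monotone convergence.

Consequently, with $\tau=\sigma^{2/\gamma}$, we have $E(\tau w)/\tau^{\gamma-\beta}\to\Phi(w)$ uniformly on compact subsets of $(0,\infty)$. By Theorem \ref{thm:main}, $t_*/\tau$ stays in such a set. Every limit point of $t_*/\tau$ therefore minimizes $\Phi$, so $t_*/\tau\to w_*$, and both limits follow.
\end{proof}

\end{document}
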